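# Rates of Convergence of Residual Iterative Conditional Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual iterative conditional fitting (RICF) maximizes the likelihood of a linear model with correlated errors by sweeping through regressions that are read off a bow-free acyclic path diagram. We ask how the number of sweeps depends on the diagram. For bi-directed chain graphs, the local rate obeys the same bound as the Gibbs sampler for the errors, up to a constant. For ancestral graphs, one further factor of the errors' condition number suffices, whatever the size of the graph or of the path coefficients. This factor is necessary, and as a consequence removing a single arrowhead can square the number of sweeps without changing the model. Beyond ancestral graphs, RICF can need exponentially many sweeps, even for an everywhere identifiable diagram of the saturated model with nearly uncorrelated errors. Among maximal diagrams, we characterize those for which the path coefficients can slow RICF without bound.

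## 1 Introduction

Drton, Eichler and Richardson (2009) introduced RICF for maximum likelihood estimation in the normal linear model of a bow-free acyclic path diagram (BAP). The algorithm visits the vertices in turn and refits, by least squares, all parameters on edges with an arrowhead at the current vertex. Different diagrams for the same model therefore give different algorithms. Their paper closes by suggesting that this freedom be used to shorten the running time. This raises the question we study here: which features of a diagram make RICF fast or slow?

### 1.1 A Motivating Example

Consider five jointly normal variables subject to
$$\sigma_{15}=\sigma_{25}=\sigma_{34}=0.$$
One diagram for this model is the graph $G_{\leftrightarrow}$ with a bi-directed edge for each of the seven remaining pairs. Replacing $1\leftrightarrow2$ by $1\to2$ gives a second diagram $G_{\to}$. The model is unchanged, because subtracting a multiple of $Y_1$ from $Y_2$ preserves the three zeros.

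The graph $G_\to$ is the *minimally oriented graph* that Drton and Richardson (2008, Algorithm 14) construct to make fitting more efficient. It is the natural choice, as one of its regressions has one covariate fewer. However, we exhibit covariance matrices, indexed by $\lambda\downarrow0$, at which each additional digit of accuracy costs $O(1/\lambda)$ sweeps with $G_\leftrightarrow$ and of order $1/\lambda^2$ sweeps with $G_\to$.

### 1.2 Challenges in the Analysis of RICF

Earlier work leaves three issues open.

(i) The convergence theorems for RICF and its relatives concern accumulation points (Drton and Richardson, 2004; Chaudhuri et al., 2007; Drton et al., 2009, 2019). We know of no rate bound for these algorithms. Drton and Richardson (2004) report, as a surprise, that on bi-directed cycles the mean number of sweeps stays between 7.1 and 7.5 as the number of variables grows from 10 to 100.

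(ii) General theory gives the local rate of partial maximization as a spectral radius computed from the information matrix (Bezdek et al., 1987; Meng, 1994). It also relates this rate to Gibbs sampling of the *parameters* (Sahu and Roberts, 1999). The role of the diagram remains hidden. Indeed, the information matrix can be arbitrarily ill-conditioned even for a directed acyclic graph (DAG), where one sweep suffices.

(iii) Identification can be numerically unstable, both in discrete causal models (Schulman and Srivastava, 2016) and in BAP models near non-identifiable points (Sankararaman et al., 2019). It is not clear from this when the regressions in RICF absorb the instability.

### 1.3 New Contribution

Scale the $p$ variables so that the inverse error covariance matrix $K$ has unit diagonal. Let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues, let $\kappa=\Lambda/\lambda$, and let $\tau$ be the spectral norm of its lower triangular part. We bound the large-sample *relaxation time* $T_0$, which is essentially the number of sweeps needed near the solution to reduce the error by a factor $e$.

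| Class of diagrams | Upper bound on $T_0$ | Lower bound in examples |
|---|---|---|
| Bi-directed chain graphs | $18\tau^2/\lambda$ | order $1/\lambda$ |
| Ancestral graphs | $72\tau^2\kappa/\lambda$ | order $1/\lambda^2$ |
| Everywhere identifiable BAPs | none in terms of $K$ | $2^p/\{72p(p+1)\}$, with $\kappa$ near 1 |

The upper bounds involve neither the edges, the path coefficients nor the dimension. The constants are not optimized.

Sections 2 and 3 reduce the problem to a matrix inequality, using the theory of subspace corrections (Xu, 1992; Griebel and Oswald, 1995). Section 4 treats ancestral graphs, including finite samples and the example from §1.1. Section 5 treats non-ancestral graphs, and Section 6 discusses consequences and limitations.

## 2 Normal Linear Models and RICF

### 2.1 Path Diagrams

A BAP $G$ on $V=\{1,\dots,p\}$ has directed and bi-directed edges, no directed cycle, and at most one edge per pair of vertices. We write $\mathrm{pa}(i)$, $\mathrm{sp}(i)$ and $\mathrm{an}(i)$ for the parents, spouses (bi-directed neighbours) and ancestors of $i$, with the convention $i\notin\mathrm{an}(i)$.

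A parameter is a pair $\theta=(B,\Omega)$. Here $\beta_{ij}=0$ unless $j\to i$, and $\Omega$ is positive definite with $\omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. The equations $Y=BY+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Omega)$ give $Y$ the covariance matrix
$$\Sigma=\Phi_G(\theta)=(I-B)^{-1}\Omega(I-B)^{-t}.$$
The diagram is *everywhere identifiable* if $\Phi_G$ is injective. It is *ancestral* if $\mathrm{an}(i)\cap\mathrm{sp}(i)=\emptyset$ for all $i$ (Richardson and Spirtes, 2002). It is a *bi-directed chain graph* if $V$ splits into ordered blocks such that bi-directed edges lie within blocks and directed edges point to later blocks. Such graphs are ancestral, and they include covariance graphs and seemingly unrelated regressions.

### 2.2 The Relaxation Time

For a positive definite sample covariance matrix $S$, maximizing the likelihood amounts to minimizing
$$f(B,\Omega)=\log\det\Omega+\operatorname{tr}\{\Omega^{-1}(I-B)S(I-B)^t\}.$$
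Let $\mathcal X$ be the linear space of parameter increments $x=(\dot B,W)$, and let $n=\dim\mathcal X$. Let $\mathcal X_i$ be the subspace on which $\dot B$ vanishes outside row $i$ and $W$ vanishes outside row and column $i$.

Step $i$ of RICF minimizes $f$ over the parameters in $\theta+\mathcal X_i$. Drton et al. (2009, §4.1) show that, in suitable coordinates, this is the regression of $Y_i$ on $Y_{\mathrm{pa}(i)}$ and $(\Omega_{-i,-i}^{-1}\varepsilon_{-i})_{\mathrm{sp}(i)}$. A *sweep* consists of steps $1,\dots,p$. The labelling is arbitrary, so our results cover every fixed order of updates.

**Lemma 1.** *Let $\theta$ be a stationary point of $f$ with positive definite Hessian $h$, and let $P_i$ be the $h$-orthogonal projection onto $\mathcal X_i$. Near $\theta$, a sweep is a smooth map that fixes $\theta$ and has derivative $M=(I-P_p)\cdots(I-P_1)$ at $\theta$.*

*Proof.* The covariates in step $i$ are linearly independent at $\theta$, since otherwise $f$ would be constant along a curve through $\theta$. The regression thus has a unique stationary point, which depends smoothly on the current parameter. Hence the step maps $\theta+x$ to $\theta+x+u(x)$, where $u$ is smooth, $u(0)=0$ and $u(x)\in\mathcal X_i$. Stationarity along $\mathcal X_i$ gives $u(x)=-P_ix+o(x)$. ∎

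The spectral radius $\rho$ of $M$ is less than one by Lemma 3 below. It is therefore the worst asymptotic convergence factor among RICF sequences tending to $\theta$ (Ortega and Rheinboldt, 1970, §10.1). We call
$$T=1/(1-\rho)$$
the *relaxation time*. It differs from $1/\log(1/\rho)$ by at most one.

Call $\theta$ *regular* if the Fisher-information at $\theta$ is nonsingular. For regular $\theta$, let $T_0$ be the relaxation time when $S=\Phi_G(\theta)$. By the implicit function theorem, the stationary point and $T$ vary continuously with $S$ near this matrix. Thus $T_0$ is the almost sure limit of $T$ at the consistent root of the likelihood equations.

### 2.3 Conditioning of the Errors

Put $K=\Omega^{-1}$. Rescaling the variables preserves each $\mathcal X_i$ and leaves $T$ unchanged. Except in Section 5, we therefore assume $K_{ii}=1$, so that $\lambda\le1\le\Lambda$.

Let $K_\triangle$ be the lower triangular part of $K$, diagonal included, and let $\tau$ be its spectral norm. Then $\tau$ is at most the largest absolute row sum of $K$. The halving argument in the proof of Lemma 3 also gives $\tau\le\Lambda\lceil\log_22p\rceil$. Finally, $K=K_\triangle+K_\triangle^t-I$ implies $\Lambda\le2\tau$.

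Besides the Frobenius norm $\|\cdot\|_F$, we use two Euclidean norms on $p\times p$ matrices,
$$\|A\|^2=\operatorname{tr}(KAKA^t),\qquad |A|^2=\operatorname{tr}(AKA^t).$$
They satisfy
$$\lambda|A|^2\le\|A\|^2\le\Lambda|A|^2,\qquad\|A^t\|=\|A\|.\tag{2.1}$$

## 3 Fisher-Information and Splittings

For an increment $x=(\dot B,W)$ define
$$L=\dot B(I-B)^{-1},\qquad\Delta=\Delta(x)=W+L\Omega+\Omega L^t.$$
Note that $L_{ij}=0$ unless $j\in\mathrm{an}(i)$. We abbreviate $h(x,x)$ to $h(x)$. Let $\eta$ be the largest distance from 1 of an eigenvalue of $\Sigma^{-1}S$.

**Proposition 2.** *At any parameter, the Hessian of $f$ satisfies*
$$\big|\,h(x)-\|\Delta\|^2\big|\le2\eta\,\|W+L\Omega\|^2.$$
*In particular, for $S=\Sigma$ it equals $h_0(x)=\|\Delta\|^2$, which is twice the Fisher-information.*

A *splitting* of $x$ is a representation $x=\sum_ix_i$ with $x_i\in\mathcal X_i$. For an inner product $h$ on $\mathcal X$, put
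$$\Gamma=\max_{x\ne0}\ \min_{\text{splittings of }x}\ \frac{\sum_ih(x_i)}{h(x)}.$$
Let $\nu$ be the least constant such that, for all $x_i,y_i\in\mathcal X_i$,
$$\Big|\sum_{j\le i}h(x_i,y_j)\Big|\le\nu\Big(\sum_ih(x_i)\Big)^{1/2}\Big(\sum_ih(y_i)\Big)^{1/2}.$$

**Lemma 3.** *We have $\rho<1$ and $\Gamma/(2n)\le T\le2\nu^2\Gamma$. If $h(\sum_ix_i)\le b\sum_ih(x_i)$ for all $x_i\in\mathcal X_i$, then $\nu\le b\lceil\log_22p\rceil$.*

The upper bounds in this lemma are standard (Xu, 1992; Griebel and Oswald, 1995). Proposition 2 and Lemma 3 are proved in Appendix A.

For RICF, splittings have a simple matrix description. If $x_i\in\mathcal X_i$, then $\Delta(x_i)=e_ia_i^t+a_ie_i^t$ for a unique vector $a_i$. Collect the $a_i^t$ as the rows of a matrix $A$. A splitting must assign row $i$ of $\dot B$ to $x_i$, but it may divide the increment on an edge $i\leftrightarrow j$ freely between $x_i$ and $x_j$. Hence the splittings of $x$ correspond exactly to the matrices $A$ with
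$$A+A^t=\Delta(x),\qquad A_{ij}=(L\Omega)_{ij}\quad\text{for }j\notin\{i\}\cup\mathrm{sp}(i).\tag{3.1}$$
We call these matrices *admissible*. If $y_j\in\mathcal X_j$ has associated vector $c_j$, then
$$h_0(x_i,y_j)=2K_{ij}\,a_i^tKc_j+2(a_i^tKe_j)(c_j^tKe_i).\tag{3.2}$$
In particular,
$$\sum_ih_0(x_i)=2|A|^2+2\sum_i(AK)_{ii}^2.\tag{3.3}$$
Write $\Gamma_0$ for the value of $\Gamma$ when $h=h_0$.

**Proposition 4.** *At a regular parameter of any BAP,*
$$\Gamma_0/(2n)\le T_0\le18\tau^2\,\Gamma_0.$$

*Proof.* Let $C$ have rows $c_j^t$, and sum (3.2) over $j\le i$. The first terms sum to twice the Frobenius inner product of $AK^{1/2}$ and $K_\triangle CK^{1/2}$, which is at most $2\tau|A||C|$ in absolute value. The second terms contribute at most $2\|AK\|_F\|CK\|_F\le2\Lambda|A||C|$. By (3.3), $\nu\le\tau+\Lambda\le3\tau$. Now apply Lemma 3. ∎

## 4 Ancestral Graphs

### 4.1 Bounds Free of the Path Coefficients

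Let $\mathcal A$ be the space of matrices $L$ with $L_{ij}=0$ unless $j\in\mathrm{an}(i)$. Ancestry is transitive, so $\mathcal A$ is closed under multiplication. If $G$ is ancestral, then
$$\operatorname{tr}(LW)=0\tag{4.1}$$
for every $L\in\mathcal A$ and every $W$ supported on the diagonal and the bi-directed edges. These two facts yield a Pythagorean identity in the norm $|\cdot|$, from which the main bound follows.

**Theorem 5.** *Let $G$ be ancestral. Then every parameter is regular, and*
$$\Gamma_0\le\frac{\kappa+3}{\lambda},\qquad T_0\le\frac{72\tau^2\kappa}{\lambda}.$$
*If $G$ is a bi-directed chain graph, then*
$$\Gamma_0\le\frac1\lambda,\qquad T_0\le\frac{18\tau^2}{\lambda}.$$

*Proof.* In the inner product belonging to $|\cdot|$, the product of $L\Omega$ and $W+\Omega L^t$ is
$$\operatorname{tr}\{L\Omega K(W+L\Omega)\}=\operatorname{tr}(LW)+\operatorname{tr}(L^2\Omega).$$
Both terms vanish by (4.1), since $L,L^2\in\mathcal A$. Therefore
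$$|\Delta|^2=|L\Omega|^2+|W+\Omega L^t|^2.\tag{4.2}$$
In particular, $\Delta=0$ forces $L=W=0$, which proves regularity.

The matrix $A=L\Omega+W/2$ is admissible. By (4.1), $|A|^2=|L\Omega|^2+|W|^2/4$. As $L$ has zero diagonal, $(AK)_{ii}=(WK)_{ii}/2$. The Cauchy–Schwarz inequality and $K_{ii}=1$ give $\sum_i(WK)_{ii}^2\le|W|^2$. Hence (3.3) yields
$$\sum_ih_0(x_i)\le2|L\Omega|^2+|W|^2.\tag{4.3}$$
By (2.1), $|\Omega L^t|\le\sqrt\kappa\,|L\Omega|$. Together with (4.2), this gives
$$|W|^2\le\big(|W+\Omega L^t|+\sqrt\kappa\,|L\Omega|\big)^2\le(1+\kappa)|\Delta|^2.$$
The right side of (4.3) is thus at most $(\kappa+3)|\Delta|^2\le(\kappa+3)h_0(x)/\lambda$.

For a bi-directed chain graph, $K$ and $W$ are block diagonal and $L$ is strictly block triangular. Then $\operatorname{tr}(KWL^t)=\operatorname{tr}(L^2)=0$, so $W$, $L\Omega$ and $\Omega L^t$ are pairwise orthogonal for $\|\cdot\|$. Thus
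$$h_0(x)=2\|L\Omega\|^2+\|W\|^2,\tag{4.4}$$
and the right side of (4.3) is at most $h_0(x)/\lambda$. The bounds on $T_0$ follow from Proposition 4. ∎

**Remark 6.** The deterministic-scan Gibbs sampler for $\mathcal N(0,\Omega)$ converges at the rate of the Gauss–Seidel iteration for $K$ (Roberts and Sahu, 1997). Lemma 3 bounds the relaxation time of that iteration by $2\tau^2/\lambda$, which is our chain graph bound up to a factor 9.

The comparison is closer if each step updates a uniformly chosen vertex. For an optimal splitting of $x$ we have $h_0(x)=\sum_ih_0(x_i,P_ix)$, and hence $\sum_ih_0(P_ix)\ge h_0(x)/\Gamma_0$. On a chain graph, one linearized step therefore multiplies the expected excess of $f$ by at most $1-\lambda/p$. This is the $L^2$ rate of the random-scan Gibbs sampler for the $p$ errors (Amit, 1996).

**Example 7.** The bound $\Gamma_0\le1/\lambda$ is attained. Add to any bi-directed graph a vertex $0$ that is a parent of all other vertices, and take $x=(be_0^t,0)$ with $b_0=0$. Then $h_0(x)=2b^tKb$. Every admissible $A$ has $A_{i0}=b_i$ for $i\neq0$, so $2|A|^2\ge2b^tb$. Choosing $b$ as an eigenvector for $\lambda$ gives $\Gamma_0=1/\lambda$.

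**Example 8.** The cycles of Drton and Richardson (2004) have unit variances and covariance $0.3$ on each edge. The eigenvalues of $\Omega$ lie in $[0.4,1.6]$. Its inverse has a constant diagonal of at least 1 and absolute row sums of at most $2.5$. After scaling, $\lambda\ge1/4$ and $\tau\le2.5$, so $T_0$ is bounded in $p$. This is the large-sample counterpart of their observation, which was made with samples of size only $p+30$.

### 4.2 Finite Samples

The next result does not assume that the model is correct. Its hypothesis can be checked from the fitted parameter and the data.

**Theorem 9.** *Let $G$ be ancestral, and let $\theta$ be a stationary point of $f$ at which $\eta\le1/(16\kappa)$. Then $\theta$ is a strict local maximum of the likelihood, and*
$$T\le864\,\Lambda\kappa^2\lceil\log_22p\rceil^2.$$
*For a bi-directed chain graph it suffices that $\eta\le1/4$, and then $T\le216\,\Lambda\kappa\lceil\log_22p\rceil^2$.*

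*Proof.* By (2.1) and (4.2), $\|L\Omega\|\le\sqrt\kappa\,\|\Delta\|$. Hence $\|W+L\Omega\|=\|\Delta-\Omega L^t\|\le2\sqrt\kappa\,\|\Delta\|$. For a chain graph, the orthogonality behind (4.4) gives $\|W+L\Omega\|\le\|\Delta\|$. In both cases Proposition 2 shows that $h_0/2\le h\le3h_0/2$, so $\Gamma\le3\Gamma_0$. Moreover,
$$h_0\Big(\sum_ix_i\Big)=\|A+A^t\|^2\le4\Lambda|A|^2\le2\Lambda\sum_ih_0(x_i).$$
Thus Lemma 3 applies with $b=6\Lambda$, and Theorem 5 completes the proof. ∎

The sample size at which this bound takes effect is also free of the path coefficients.

**Corollary 10.** *There is an absolute constant $C$ with the following property. Let $G$ be ancestral, let $0<\alpha<1$, and draw $N\ge C\kappa^2p^2/\alpha$ independent observations from the distribution with parameter $(B,\Omega)$. With probability at least $1-\alpha$, the likelihood has a maximizer, and at every maximizer*
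$$T\le C\Lambda\kappa^2\log^2(2p).$$
*Here $\Lambda$ and $\kappa$ refer to the true $\Omega$.*

*Proof.* All implied constants below are absolute. Put $\epsilon=c/\kappa$ for a small absolute constant $c$. The mean of $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F^2$ is $p(p+1)/N$. For $C$ large, this squared norm is therefore at most $\epsilon^2$ with probability at least $1-\alpha$. We work on that event.

Let $(\hat B,\hat\Omega)$ be any parameter whose likelihood is at least that of $(B,\Omega)$, and let $\hat\Sigma$ be its covariance matrix. Up to a term depending only on $S$, the value of $f$ at this parameter is $\sum_j(\mu_j-1-\log\mu_j)$, where the $\mu_j$ are the eigenvalues of $\hat\Sigma^{-1}S$. The corresponding sum for $\Sigma$ is $O(\epsilon^2)$. Hence $\sum_j(\mu_j-1)^2=O(\epsilon^2)$. It follows that $\hat\eta=O(\epsilon)$, and that $D=(I-B)(\hat\Sigma-\Sigma)(I-B)^t$ satisfies $\|D\|=O(\epsilon)$.

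Define $L\in\mathcal A$ by $I-\hat B=(I-L)(I-B)$. Then
$$(I-L)(\Omega+D)=\hat\Omega(I-L)^{-t}.$$
Multiply on the right by $L^t$ and take traces. Since $L(I-L)^{-1}\in\mathcal A$, (4.1) gives
$$\operatorname{tr}\{L(\Omega+D)L^t\}=\operatorname{tr}(DL^t)\le|D|\,|L\Omega|.$$
The left side is at least $|L\Omega|^2/2$. Thus
$$\|K^{1/2}L\Omega^{1/2}\|_F=\|L\Omega\|\le2\sqrt\kappa\,\|D\|=O(c).$$
For small $c$, the matrix $\hat\Omega=(I-L)(\Omega+D)(I-L)^t$ lies between $\Omega/2$ and $2\Omega$ in the positive semidefinite order.

The parameters considered thus form a compact set, so a maximizer exists. At any maximizer, $\hat\lambda$ and $\hat\Lambda$ are within a factor 4 of $\lambda$ and $\Lambda$. For small $c$ this gives $\hat\eta\le1/(16\hat\kappa)$, and Theorem 9 applies. ∎

### 4.3 The Cost of Removing an Arrowhead

We return to the two diagrams of §1.1. Using blocks of sizes 2, 2 and 1, put
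$$Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H=\begin{pmatrix}0&Q&0\\Q&0&0\\0&0&0\end{pmatrix},\qquad\Sigma_r=(I-rH)^{-1},$$
where $0<r<1$. Since $Q^2=I$, the leading $4\times4$ block of $\Sigma_r$ is that of $(I+rH)/(1-r^2)$. So $\Sigma_r$ lies in the model and has $\sigma_{12}=0$. In both diagrams its parameter is $(B,\Omega)=(0,\Sigma_r)$, with $\lambda=1-r$ and $\Lambda=1+r$.

**Theorem 11.** *At $\Sigma_r$, and for every order of the updates,*
$$T_0(G_\leftrightarrow)\le\frac{105}{\lambda},\qquad T_0(G_\to)\ge\frac1{768\,\lambda^2}.$$
*In particular, the factor $\kappa$ in Theorem 5 cannot be replaced by a smaller power of $\kappa$.*

*Proof.* The first bound follows from Theorem 5, as $\tau\le1+\sqrt2$.

For the second, let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto the eigenspaces of $H$ for the eigenvalues $1$ and $-1$. Put
$$U=\begin{pmatrix}I\\Q\\0\end{pmatrix},\qquad F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Delta=UFU^t.$$
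Then $\Delta_{12}=1$. Since $QFQ=\operatorname{diag}(1,-1)$, we also have $\Delta_{34}=\Delta_{15}=\Delta_{25}=0$. For $G_\to$, the map $x\mapsto\Delta(x)$ is an injection from a 12-dimensional space into the 12-dimensional space of symmetric matrices with these three zeros. So $\Delta=\Delta(x)$ for some $x$. From $HU=U$ we obtain $\Pi_-\Delta=0$ and
$$h_0(x)=\lambda^2\|\Delta\|_F^2=8\lambda^2.$$

Let $A$ be admissible for $x$. Only row 2 of $L$ is nonzero. Hence (3.1) forces $A_{12}=A_{34}=A_{43}=0$ and $A_{21}=1$. Let
$$R=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad J=\operatorname{diag}(R,R,0),$$
so that $\langle A,J\rangle_F=-1$.

As $QR=-RQ$, the matrix $J$ interchanges the two eigenspaces. Thus $J=J_1-J_1^t$, where $J_1=\Pi_+J\Pi_-$ and $\|J_1\|_F^2=2$. Also, $\Pi_-\Delta=0$ gives $\Pi_-A\Pi_+=-(\Pi_+A\Pi_-)^t$. Therefore
$$1=2\,\big|\langle\Pi_+A\Pi_-,J_1\rangle_F\big|\le2\sqrt2\,\|A\Pi_-\|_F.$$
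Since $K-\Pi_-$ is positive semidefinite, $|A|^2\ge1/8$. By (3.3), $\Gamma_0\ge1/(32\lambda^2)$. Apply Proposition 4 with $n=12$. ∎

The loss arises because $\omega_{12}$ is updated at both ends of its edge, whereas $\beta_{21}$ is updated only at vertex 2. Removing the arrowhead removes the freedom to choose $A_{12}$.

## 5 Non-Ancestral Graphs

In this section we do not scale $K$. Equations (3.1) and (3.2) hold in any scale.

### 5.1 Exponentially Slow Convergence

**Theorem 12.** *Fix $0<r\le1/2$. There is a constant $C_r$ such that for every odd $p\ge5$ there are a BAP $G$ and a covariance matrix $\Sigma$, with condition number at most $C_r$, that have the following properties.*

(i) *The map $\Phi_G$ is a diffeomorphism onto the cone of all positive definite matrices.*

(ii) *At $\Phi_G^{-1}(\Sigma)$, every path coefficient is $0$ or $2/r$. Every error is correlated with at most one other error, and that correlation is $r$.*

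(iii) *At this parameter, $T_0\ge2^p/\{72p(p+1)\}$ for every order of the updates.*

(iv) *At the same $\Sigma$, the complete bi-directed graph has $T_0\le C_r$, and every complete DAG has $T_0=1$.*

*Proof.* Let $p=2m+1$, and name the vertices $u_1,\dots,u_m,v_0,\dots,v_m$. The edges are
$$v_s\to v_t\ \ (s<t),\qquad u_s\to v_t\ \ (s>t),\qquad u_s\leftrightarrow v_t\ \ (s\le t),\qquad u_s\leftrightarrow u_t\ \ (s\ne t).$$
This is a complete BAP.

*Part (i).* Given a positive definite covariance matrix for $Y$, we must choose $B$ so that the error at each vertex is uncorrelated with the errors at its parents. We have $\varepsilon_{u_s}=Y_{u_s}$. Suppose the rows for $v_0,\dots,v_{t-1}$ have been found. The conditions on row $v_t$ form a square linear system whose matrix is the covariance of $\varepsilon_{\mathrm{pa}(v_t)}$ with $Y_{\mathrm{pa}(v_t)}$.

A basis for the span of $Y_{\mathrm{pa}(v_t)}$ is given by
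$$Y'_s=\varepsilon_{v_s}+\sum_{j>s}\beta_{v_su_j}Y_{u_j}\quad(s<t),\qquad Y_{u_j}\quad(j>t).$$
For $q<t$, the error $\varepsilon_{v_q}$ is uncorrelated with $Y'_s$ for $s>q$ and with $Y_{u_j}$ for $j>q$. Its covariance with $Y'_q$ is its own variance. In this basis the system is block triangular with positive definite diagonal blocks. It therefore has a unique solution, which depends smoothly on the covariance matrix of $Y$.

*Parts (ii) and (iv).* Put $b=2/r$. Let $\beta_{v_{t-1}u_t}=b$ for $1\le t\le m$, and let $\omega_{u_tv_{t+1}}=r$ for $1\le t<m$. Set all error variances to 1 and all other parameters to 0. Let $\Sigma$ be the resulting covariance matrix.

We have $B^2=0$, and $B$ has at most one nonzero entry in each row and column. Hence the absolute row sums of $\Sigma$ and $\Sigma^{-1}$ are bounded in terms of $r$. This bounds the condition number. It also bounds $\tau$ and $1/\lambda$ for the complete bi-directed graph, to which Theorem 5 applies. For a DAG, RICF finishes in one sweep.

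*Part (iii).* Put $z_t=(-2)^{t-1}$. Let $\dot B$ have entry $z_t$ at $(v_t,v_{t-1})$ for $1\le t\le m$, and zeros elsewhere. Row $v_t$ of $L\Omega$ is then the transpose of
$$z_t\,\big(e_{v_{t-1}}+2e_{v_{t+1}}+b\,e_{u_t}+r\,e_{u_{t-2}}\big),$$
where terms with indices out of range are omitted. The last two terms lie on bi-directed edges, and we choose $W$ to cancel them in $\Delta$.

For $1\le t<m$, the entry of $\Delta$ at $(v_t,v_{t+1})$ is $2z_t+z_{t+1}=0$. The only nonzero entries of $\Delta$ are therefore ones at $(v_0,v_1)$ and $(v_1,v_0)$. The eigenvalues of $K$ lie in $[2/3,2]$, so $h_0(x)\le8$.

On the other hand, every admissible $A$ has entry $z_m$ at $(v_m,v_{m-1})$. By (3.2), every splitting satisfies $h_0(x_{v_m})\ge2(2/3)^2z_m^2$. Hence $\Gamma_0\ge4^{m-1}/9=2^p/72$. Apply Proposition 4 with $2n=p(p+1)$. ∎

The proof of (iii) uses only the edges $v_{t-1}\to v_t$, $u_t\to v_{t-1}$ and $u_t\leftrightarrow v_t,v_{t+1},v_{t+2}$. The same lower bound therefore holds for a subgraph of maximum degree six.

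### 5.2 When the Path Coefficients Matter

Say that $G$ has a *uniform rate* if $T_0$ is bounded over the regular parameters $(B,\Omega)$ whenever $\Omega$ is confined to a compact set of positive definite matrices. No bound is placed on $B$.

Write $i\rightsquigarrow l$ if $l\notin\{i\}\cup\mathrm{sp}(i)\cup\mathrm{an}(i)$ and some bi-directed path from $i$ to $l$ has all its inner vertices in $\mathrm{an}(i)$. In an ancestral graph this relation is empty. A diagram is *maximal* if no two non-adjacent vertices are joined by an inducing path, that is, a path on which every inner vertex is a collider and an ancestor of an endpoint.

**Theorem 13.** *Let $G$ be a BAP.*

(i) *If $i\rightsquigarrow l$ for some $l$ and some $i\in\mathrm{an}(l)$, then $G$ does not have a uniform rate.*

(ii) *If there is no such pair, and no pair with both $i\rightsquigarrow l$ and $l\rightsquigarrow i$, then $G$ has a uniform rate.*

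*In particular, a maximal BAP has a uniform rate if and only if it contains no pair as in (i).*

*Proof.* (i) Let $i\leftrightarrow k_1\leftrightarrow\dots\leftrightarrow k_q\leftrightarrow l$ be the path, and put $P=\{k_1,\dots,k_q\}$. Let $\Omega$ have unit diagonal, entry $1/3$ on each edge of the path except the first, and zeros elsewhere. Extend $w=\Omega_{P,P}^{-1}e_{k_1}$ by zeros to a vector in $\mathbb R^V$. Then
$$\Omega w=e_{k_1}+c\,e_l,\qquad c=w_{k_q}/3.$$
Here $c\ne0$, because $\Omega_{P,P}$ is tridiagonal with nonzero entries next to the diagonal. Put
$$L^*=e_iw^t-c\,e_le_i^t,\qquad W=-(e_ie_{k_1}^t+e_{k_1}e_i^t).$$
Then $W+L^*\Omega+\Omega L^{*t}=0$ and $(L^*\Omega)_{li}=-c$.

We claim that $L^*$ is a limit of matrices $\dot B(I-B)^{-1}$. For row $i$ we use a construction of Drton, Foygel and Sullivant (2011, Lemma 4). Approximate $w$ by a vector $w'$ whose support is exactly $\mathrm{an}(i)$. For each $j\in\mathrm{an}(i)\setminus\mathrm{pa}(i)$, choose a child $j'\in\mathrm{an}(i)$ and set $\beta_{j'j}=w'_j/w'_{j'}$. For row $l$, choose a directed path $i=j_0\to\dots\to j_s\to l$, and give each of its first $s$ edges the coefficient $1/\epsilon$. Set all other path coefficients to zero.

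Now $w'^t(I-B)$ is supported on $\mathrm{pa}(i)$, and we take it as row $i$ of $\dot B$. The only other nonzero entry of $\dot B$ is $\dot B_{lj_s}=-c\epsilon^s$. Then row $i$ of $L$ is $w'^t$ and row $l$ is $-c\,e_i^t+O(\epsilon)$, which proves the claim.

Along the approximating sequence $h_0(x)\to0$. Since $i$ and $l$ are not spouses, all admissible matrices have $A_{li}=(L\Omega)_{li}\to-c$. So $\sum_jh_0(x_j)$ stays bounded away from zero over all splittings.

Regular parameters are dense, because the determinant of the Fisher-information is a rational function that is nonzero at $(0,I)$. We may thus perturb each term of the sequence to a regular parameter while keeping both conclusions and keeping $\Omega$ in a compact set. Then $\Gamma_0\to\infty$, and so $T_0\to\infty$.

(ii) Put $N_i=\mathrm{an}(i)\setminus\mathrm{sp}(i)$ and $F_i=\{i\}\cup\mathrm{sp}(i)\cup\{l:i\rightsquigarrow l\}$. These two sets are disjoint. For $j\in\mathrm{an}(i)$ define
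$$g_{ij}=\Omega_{V,\mathrm{an}(i)}\,\Omega_{\mathrm{an}(i),\mathrm{an}(i)}^{-1}\,e_j.$$
The vector $g_{ij}$ agrees with $e_j$ on $\mathrm{an}(i)$. Its other nonzero entries are at spouses of vertices in the bi-directed component of $j$ within $\mathrm{an}(i)$. If $j\in\mathrm{sp}(i)$, it is therefore supported on $F_i$.

Let $\mathcal V(\Omega)$ be the space of matrices whose $i$th row, for each $i$, lies in the span of
$$\{e_l:l\in F_i\}\cup\{g_{ij}:j\in N_i\}.$$
These vectors are linearly independent, continuous in $\Omega$, and do not depend on $B$. Row $i$ of $L\Omega$ is a combination of the $g_{ij}$ with $j\in\mathrm{an}(i)$. Hence every admissible matrix lies in $\mathcal V(\Omega)$. Note also that if row $i$ of a matrix in $\mathcal V(\Omega)$ vanishes on $N_i$, then it is supported on $F_i$.

Let $A\in\mathcal V(\Omega)$ be skew-symmetric. Suppose that $A_{ij}\ne0$ for some $j\in N_i$, and take $i$ first in a topological order with this property. Row $j$ is then supported on $F_j$, and $A_{ji}\neq0$. This gives $j\rightsquigarrow i$ with $j\in\mathrm{an}(i)$, which is excluded. So every row $i$ is supported on $F_i$. A nonzero entry at a pair $i,l$ of non-spouses would now give both $i\rightsquigarrow l$ and $l\rightsquigarrow i$, which is also excluded.

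The kernel of $A\mapsto A+A^t$ on $\mathcal V(\Omega)$ is thus the fixed space of skew-symmetric matrices supported on the bi-directed edges. The smallest nonzero singular value of this map is consequently continuous in $\Omega$, and it is bounded away from zero on compact sets.

The admissible matrices for $x$ form a coset of this kernel. The one of least Frobenius norm therefore satisfies $\|A\|_F\le C\|\Delta(x)\|_F$, where $C$ depends only on $G$ and the compact set. By (3.2), $\Gamma_0$ is bounded. Since $\tau\le p$, Proposition 4 bounds $T_0$.

For the last assertion, note that a pair with $i\rightsquigarrow l$ and $l\rightsquigarrow i$ is non-adjacent and joined by an inducing path. ∎

**Example 14.** The two-phase trial of Drton et al. (2009, §1.1) is not ancestral. It has only one bi-directed edge, so $\rightsquigarrow$ is empty and its rate is uniform.

Neither of uniform rate and everywhere identifiability implies the other. By Drton et al. (2011, Theorem 2), everywhere identifiability fails exactly when some induced subgraph on at least two vertices has a connected bi-directed part and a spanning directed tree converging to one vertex. The diagram
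$$1\to2\to3\to4,\qquad3\leftrightarrow1\leftrightarrow4$$
is thus everywhere identifiable, but $3\rightsquigarrow4$, so its rate is not uniform. The diagram
$$1\to2\to4\leftarrow3,\qquad4\leftrightarrow1\leftrightarrow3\leftrightarrow2$$
is not everywhere identifiable, but $\rightsquigarrow$ is empty, so its rate is uniform.

## 6 Discussion

The speed of RICF depends on the diagram and not only on the model. Theorem 12 gives one model and one well-conditioned covariance matrix for which three everywhere identifiable diagrams have relaxation times equal to one, bounded, and exponential in $p$.

When choosing among equivalent diagrams, the number of arrowheads is not a safe guide. Removing arrowheads can make some estimates available in closed form, but it also reduces the overlap between the steps. A bi-directed chain graph carries the strongest guarantee in terms of its errors, and an ancestral graph the next strongest. Since $\Omega$ generally changes with the diagram, the bounds should be compared using a preliminary estimate of each candidate's error covariance matrix.

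All our results are local. They describe the convergence of RICF near a solution and do not bound the time taken to approach that solution from an arbitrary starting value. Theorem 13 also leaves one case undecided, namely non-maximal diagrams whose only obstruction is a pair with $i\rightsquigarrow l$ and $l\rightsquigarrow i$.

## Appendix A: Proofs

*Proof of Proposition 2.* Write $(I-B)S(I-B)^t=\Omega+E$. Then $E$ lies between $-\eta\Omega$ and $\eta\Omega$. Since $I-B-\dot B=(I-L)(I-B)$,
$$f(\theta+x)=\log\det(\Omega+W)+\operatorname{tr}\{(I-L)^t(\Omega+W)^{-1}(I-L)(\Omega+E)\}.$$
The second-order term of the log-determinant is $-\|W\|^2/2$. Put $X=W+L\Omega$. The second-order term of $(I-L)^t(\Omega+W)^{-1}(I-L)$ is the positive semidefinite matrix
$$(L+WK)^tK(L+WK)=KX^tKXK.$$
Hence
$$h(x)=2\|X\|^2-\|W\|^2+2\operatorname{tr}(EKX^tKXK).$$
The last term is at most $2\eta\|X\|^2$ in absolute value. Expanding the squares shows that
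$$\|\Delta\|^2=2\|X\|^2-\|W\|^2+2\operatorname{tr}(L^2),$$
and $\operatorname{tr}(L^2)=0$ by acyclicity. ∎

*Proof of Lemma 3.* Given $y$, put $y_0=y$, $d_i=P_iy_{i-1}$ and $y_i=y_{i-1}-d_i$. Then
$$y-My=\sum_id_i,\qquad h(y)-h(My)=\sum_ih(d_i).\tag{A.1}$$
Choose a splitting $y=\sum_ix_i$ with $\sum_ih(x_i)\le\Gamma h(y)$. Since $y_i$ is orthogonal to $\mathcal X_i$,
$$h(y)=\sum_ih(x_i,y-y_i)=\sum_{j\le i}h(x_i,d_j)\le\nu\{\Gamma h(y)\}^{1/2}\Big(\sum_ih(d_i)\Big)^{1/2}.$$
Thus $h(My)\le\{1-1/(\nu^2\Gamma)\}h(y)$. This gives $\rho<1$ and $T\le2\nu^2\Gamma$.

For the lower bound, take any $x$ and put $y=(I-M)^{-1}x$. By (A.1), the $d_i$ form a splitting of $x$, and
$$2h\big(x,(I-M)^{-1}x\big)=h(x)+\sum_ih(d_i).$$
The right side is nonnegative for every $x$. It is at least $\Gamma$ for an $h$-unit vector that attains the maximum defining $\Gamma$. Computing the trace in an orthonormal basis containing that vector gives $\operatorname{tr}\{(I-M)^{-1}\}\ge\Gamma/2$. Each of the $n$ eigenvalues of $(I-M)^{-1}$ has modulus at most $T$, so $nT\ge\Gamma/2$.

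For the bound on $\nu$, halve the index set repeatedly. This divides the pairs $j<i$ into $\lceil\log_2p\rceil$ classes, each a union of rectangles with pairwise disjoint sides. The diagonal forms one more class. On a rectangle $I_1\times I_2$,
$$\Big|h\Big(\sum_{i\in I_1}x_i,\sum_{j\in I_2}y_j\Big)\Big|\le b\Big(\sum_{i\in I_1}h(x_i)\Big)^{1/2}\Big(\sum_{j\in I_2}h(y_j)\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, each class contributes at most $b$ to $\nu$. ∎
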